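\documentclass{article}
\usepackage{amsfonts,amssymb,mathrsfs,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\fY}{\mathfrak{Y}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Gin}{G_{\mathrm{in}}}
\newcommand{\Gout}{G_{\mathrm{out}}}

\begin{document}

\title{The Joint Algebra of the Input and Output Pictures for Finite-Level Quantum Systems}
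\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratures $Z$ of the fields entering an open quantum system commute among themselves, as do the quadratures $Y$ of the fields leaving it, but $Z$ usually fails to commute with $Y$. We determine the von Neumann algebra that they generate together over a finite time, for every $SLH$ model with constant coefficients, finitely many levels and finitely many channels, all of them monitored. The model has a unique smallest core, placed in series between two components that are merely driven by $Z$ and by $Y$. In each sector of the core, and up to conjugation by the upstream flow, the algebra consists of all operators of core and field that commute with the quadratures which pass straight through. The core is the intersection of the past and the future of the pair $(Z,Y)$. For a radiating two-level atom, $Z$ and $Y$ generate every bounded operator on atom and field, and still do so under any bounded Hamiltonian feedback. For a detuned cavity mode and a detector of efficiency $0<\eta<1$ they generate a type III$_1$ factor, whereas an irreducible finite-level system with one channel and no scattering still gives type I.
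\end{abstract}

\section{Introduction}\label{sec:introduction}

Models of homodyne feedback are built from two commutative processes. One is the quadrature $Z=B+B^*$ of the incoming field, on which the coefficients of a controlled flow may depend \cite{BvH}. The other is the record $Y=U^*ZU$ seen at the detector. In constructing a PID controller for the quantum Kalman filter, Gough \cite{G_PID}, see also \cite{G_JMP}, calls the two resulting descriptions the input picture and the output picture. He warns that they must be kept apart, because $Z$ and $Y$ are incompatible.

We ask how far this incompatibility goes: \emph{what is the von Neumann algebra $\fM$ generated by $Z$ and $Y$ together?} There are three reasons for asking. First, an observable can be conditioned on a commutative algebra only if it commutes with that algebra, so $\fM'$ consists of the observables that can be conditioned on either process. Secondly, $Z$ and $Y$ are the only signals that appear in the two pictures, and it is natural to ask how much of the plant they encode. Thirdly, one would like to know which kinds of feedback can change the answer.

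Our main result, Theorem \ref{thm:main}, computes $\fM$ for every finite-level model with constant coefficients, when one quadrature of each input and each output channel is included. There turn out to be only three ways for an operator to escape from $\fM$. The plant may have conserved sectors. A quadrature may pass straight through. Or the plant may contain a subsystem which sits entirely upstream or downstream and is driven by a quadrature without altering it. If none of these occurs, then $Z$ and $Y$ over an arbitrarily short time generate all operators of the plant, and of the field over that time. This includes the conjugate quadratures, which appear in neither picture. We also find that a minimal plant is determined by the pair $(Z,Y)$, up to unitary equivalence and $2n+1$ real constants, where $n$ is the number of channels.

The closest earlier work that we know is the following. For linear systems, the commutator of $Y$ with $Z$ is the impulse response from the conjugate input quadrature to $Y$. Its vanishing is the back-action evasion studied by Yamamoto \cite{Yamamoto} and, through the quantum Kalman decomposition, by Zhang, Grivopoulos, Petersen and Gough \cite{ZGPG}. Attal and Bardet \cite{AttalBardet} characterized when the noise algebra of a quantum Langevin equation is commutative; that algebra is attached to $U$ itself and differs from $\fM$. Gu\c{t}\u{a} and Kiukas \cite{GutaKiukas} showed that an ergodic model is essentially determined by the stationary quantum state of its entire output. We use no state and no ergodicity, and only one quadrature at each port. The principle that an absence of influence forces a circuit structure goes back to Eggeling, Schlingemann and Werner \cite{ESW}. Our tools adapt Attal's quadratic variations of bounded quantum semimartingales \cite{Attal} and the product formulas of Holevo \cite{Holevo} and of Evans, Gough and James \cite{EGJ}. We know of no earlier computation of $\fM$ for finite-level models.

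Section \ref{sec:models} fixes notation and treats the cavity mode of \cite{G_PID}, where Gaussian methods suffice. Section \ref{sec:accessible} shows how to do It\={o} calculus inside a given von Neumann algebra. Section \ref{sec:structure} proves the structure theorem, and Section \ref{sec:applications} applies it to realization, feedback and inefficient detection.

\subsection{Classical Realization}

For a minimal classical linear system, the state at time $t$ is precisely what can be computed both from the past and from the future of the input-output pair. This is the basis of subspace identification \cite{Moonen}. In the quantum case $Z$ is only half of the input and $Y$ is only half of the output, so there is no evident reason for the principle to survive. For finite-level plants it does, see Corollary \ref{cor:state}.

\subsection{Wiseman Components}

Direct feedback of a photo-current \cite{Wiseman94}, which is the D action of \cite{G_PID}, is modelled by a component with formal Hamiltonian $H+\sum_k K_k\dot Z_k$, where the $K_k$ are self-adjoint. Its $SLH$-coefficients are $(I,-iK,H)$, see \cite{GouJam09}, and we call it a \emph{Wiseman component}. Its flow solves a classical stochastic differential equation driven by $Z$, and so commutes with $Z$. These will be the subsystems that can hide upstream or downstream.

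\section{Quantum Input-Output Models}\label{sec:models}

\subsection{The $SLH$ Calculus}

Except in Subsection \ref{subsec:cavity}, the initial space $\fh$ is finite dimensional, and we write $\cB=\mathscr{B}(\fh)$. Commutants of subalgebras of $\cB$ are taken in $\cB$. We fix $T>0$ and let $\Gamma$ be the Fock space over $L^2([0,T];\mathbb{C}^n)$. A differential with coefficients in $\cB$ is written
\[
[\sigma,a,b,c]\triangleq\sum_{j,k}\sigma_{jk}\,d\Lambda_{jk}+\sum_j a_j\,dB_j^*+\sum_k b_k\,dB_k+c\,dt ,
\]
with $a$ a column and $b$ a row. The quantum It\={o} table \cite{HP84,Par92} reads
\[
[\sigma,a,b,c]\,[\sigma',a',b',c']=[\sigma\sigma',\sigma a',b\sigma',ba'] .
\]
In particular, for $E=[\sigma,a,b,c]$ and $dZ_k=dB_k+dB_k^*$,
\begin{equation}
dZ_j\,E=\sum_k\sigma_{jk}\,dB_k+a_j\,dt,\qquad dZ_j\,E\,dZ_k=\sigma_{jk}\,dt .
\label{eq:extract}
\end{equation}

We identify a model $G\sim(S,L,H)$ with the formal unitary
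\[
G=I+[S-I,\ L,\ -L^*S,\ -\tfrac12L^*L-iH].
\]
Its flow is the unitary solution of $dU=(G-I)U$, $U_0=I$. The series product \cite{GouJam09} is then ordinary multiplication:
\[
G_2G_1\sim\big(S_2S_1,\ L_2+S_2L_1,\ H_1+H_2+\mathrm{Im}\,L_2^*S_2L_1\big).
\]
If the coefficients of $G_1$ and $G_2$ lie in commuting $*$-algebras, the It\={o} rule shows that the flow of $G_2G_1$ is the product of the two flows. We call $G$ \emph{irreducible} if its coefficients generate $\cB$ as a unital $*$-algebra.

Set $j_t(A)=U_t^*AU_t$, and let $j_t$ act on differentials coefficientwise. Then $dj_t(A)=j_t(G^*AG-A)$, and $Y_j(t)=U_t^*Z_j(t)U_t$ satisfies $dY_j=j_t(G^*dZ_j\,G)$, where
\begin{align}
G^*AG-A&=\big[S^*AS-A,\ S^*[A,L],\ [L^*,A]S,\ \mathscr{L}A\big],\label{eq:EH}\\
G^*dB_j\,G&=\sum_kS_{jk}\,dB_k+L_j\,dt,\label{eq:out}
\end{align}
and $\mathscr{L}A=\frac12L^*[A,L]+\frac12[L^*,A]L+i[H,A]$ is the Lindbladian.

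\subsection{The Joint Algebra}

Let $\fZ$ and $\fY=U_T^*\fZ U_T$ be the commutative von Neumann algebras generated by all the $Z_k(t)$, and by all the $Y_k(t)$, with $t\le T$.

\begin{definition}
The \textbf{joint algebra} of the model is $\fM\triangleq\fZ\vee\fY$. We write $\fM_{[s,t]}$ for the von Neumann algebra generated by the increments of $Z$ and $Y$ within $[s,t]$.
\end{definition}

We now name the obstructions to $\fM$ being large.

\begin{definition}
A vector $w\in\mathbb{R}^n$ is \textbf{transparent} if $Sw=w'I$ for some $w'\in\mathbb{R}^n$, and $\sum_jw'_j(L_j+L_j^*)$ is a scalar.
\end{definition}

The transparent vectors form a subspace $\sT$. For $w\in\sT$, equation (\ref{eq:out}) gives $w'\cdot Y(t)=w\cdot Z(t)+\mathrm{const}\cdot t$, so $w\cdot Z$ commutes with both $Z$ and $Y$. We write $\fZ(\sT)$ for the von Neumann algebra generated by these processes, and $\fF(\sT)$ for its commutant in $\mathscr{B}(\Gamma)$. Thus $\fF(0)=\mathscr{B}(\Gamma)$ and $\fF(\mathbb{R}^n)=\fZ$.

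\begin{definition}[Cascade Form]\label{def:cascade}
Let $\cC\subset\cB$ be a unital $*$-subalgebra. A \textbf{cascade form} of $G$ over $\cC$ is a factorization
\[
G=G_d\,G_c\,G_u
\]
in which $G_c$ has coefficients in $\cC$, while $G_u$ and $G_d$ are Wiseman components with coefficients in $\cC'$, and the coefficients of $G_u$ commute with those of $G_d$. If such a form exists we say that $\cC$ \textbf{carries} $G$.
\end{definition}

For a cascade form the flow factorizes as $U=U^dU^cU^u$. The flows $U^u$ and $U^d$ lie in $\cC'\otimes\fZ$, so they commute with $\fZ$, and therefore
\begin{equation}
\fM\subset U_T^{u*}\big(\cC\otimes\mathscr{B}(\Gamma)\big)U_T^u .
\label{eq:upper}
\end{equation}

\subsection{A Cavity Mode}\label{subsec:cavity}

Consider first the cavity $G\sim(I,\sqrt\gamma\,a,\omega a^*a)$ with $\gamma>0$. Here
\[
da_t=-(\tfrac\gamma2+i\omega)a_t\,dt-\sqrt\gamma\,dB,\qquad dY=dZ+\sqrt\gamma\,(a_t+a_t^*)\,dt .
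\]
A detector of efficiency $0<\eta<1$ records
\begin{equation}
Y^\eta=\sqrt\eta\,Y+\sqrt{1-\eta}\,\tilde Z,
\label{eq:eta}
\end{equation}
where $\tilde Z$ is a quadrature of a second field which is not coupled to the plant. Let $\fM^\eta$ be the von Neumann algebra generated by $Z$ and $Y^\eta$ on $[0,T]$.

\begin{proposition}[Cavity Mode]\label{prop:cavity}
If $\omega=0$ then $\fM$ and $\fM^\eta$ are commutative. If $\omega\neq0$ then $\fM=\mathscr{B}(\fh\otimes\Gamma)$, while $\fM^\eta$ is a hyperfinite factor of type III$_1$ for every $0<\eta<1$.
\end{proposition}

\begin{proof}
Write $Z(f)=\int f\,dZ$ and $Y(g)=\int g\,dY$ for real $f,g\in L^2[0,T]$. Solving for $a_t$ gives
\[
[Y(g),Z(f)]=2i\langle g,\mathsf{k}f\rangle,\qquad
\mathsf{k}f(t)=\gamma\int_0^te^{-\gamma(t-s)/2}\sin\omega(t-s)\,f(s)\,ds .
\]
All these observables are linear in the canonical variables, so the case $\omega=0$ follows from the Weyl relations.

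For a real subspace $\mathsf{H}$ of the one-particle space, let $R(\mathsf{H})$ be the von Neumann algebra of its Weyl operators, and let $\mathsf{H}'$ be its symplectic complement. By Araki \cite{Araki}, $R(\mathsf{H})'=R(\mathsf{H}')$, and for closed $\mathsf{H}$ the centre of $R(\mathsf{H})$ is $R(\mathsf{H}\cap\mathsf{H}')$.

Let $\omega\ne0$. For $\fM$, the space $\mathsf{H}'$ consists of the displacements $\alpha_0$ of the mode and $\beta(\cdot)$ of the field that change neither $Z$ nor $Y$. This means $\mathrm{Re}\,\beta=0$ and $\mathrm{Re}\,\alpha_t=0$, where $\dot\alpha=-(\frac\gamma2+i\omega)\alpha-\sqrt\gamma\beta$. The real part of this equation gives $\omega\,\mathrm{Im}\,\alpha=0$. So $\alpha$ and $\beta$ vanish, and $\fM'$ is trivial.

For $\fM^\eta$, let $q(f,g)$ be the variance of $Z(f)+Y^\eta(g)$ in the vacuum of the mode and both fields. It is a bounded quadratic form, with $q\geq(1-\eta)\|g\|^2$ and $\sqrt q\ge\|f\|-C\|g\|$. Hence $\sqrt q$ is equivalent to the $L^2$ norm, and $\mathsf{H}$ is closed. The operator $\mathsf{k}$ is compact. It is injective because $u=\mathsf{k}f$ solves $\ddot u+\gamma\dot u+(\frac14\gamma^2+\omega^2)u=\gamma\omega f$, and $\mathsf{k}^*$ is injective by time reversal. The commutator is therefore a compact, non-degenerate, antisymmetric form on $\mathsf{H}$.

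It follows that $\fM^\eta$ is a factor. Also, $\mathsf{H}$ has a $q$-orthonormal basis of mutually commuting pairs $x_j,y_j$ with $[x_j,y_j]=2i\epsilon_j$, where $0<\epsilon_j\le1$ and $\epsilon_j\to0$. The vacuum restricts to a product of thermal states of these modes, with eigenvalues $(1-\lambda_j)\lambda_j^r$, $r\ge0$, where $\lambda_j=(1-\epsilon_j)/(1+\epsilon_j)\to1$. Being a factor, $\fM^\eta$ is isomorphic to its GNS representation, which is the corresponding infinite tensor product.

By Araki and Woods \cite{ArakiWoods}, a number $x\in(0,1)$ lies in the asymptotic ratio set of such a product if one can match, for each $j$, two disjoint finite sets of eigenvalues so that the ratios tend uniformly to $x$ and the total weight of the first sets diverges. If every $x\in(0,1)$ occurs, the product is their factor $R_\infty$, which is hyperfinite of type III$_1$. Choose $m_j$ with $\lambda_j^{m_j}\to x$, and match level $r$ with level $r+m_j$ for $0\le r<m_j$. The ratios tend to $x$, and the weights $1-\lambda_j^{m_j}$ tend to $1-x>0$.
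\end{proof}

\bigskip

The last step is a standard type computation for free fields, compare \cite{FG}. For a finite-level plant the commutators of $Z$ with $Y$ are operators rather than numbers, and we need a different method.

\section{Accessible Differentials}\label{sec:accessible}

The increments of $Z$ and $Y$ are unbounded, so some care is needed before concluding that their It\={o} products yield elements of $\fM$. In this section $\fM$ may be any von Neumann algebra on $\fh\otimes\Gamma$.

An \emph{adapted differential} $\Phi$ is one whose coefficients $\Phi_{\alpha\beta}(t)$ are adapted, strongly measurable and uniformly bounded operators on $\fh\otimes\Gamma$. A process is \emph{regular} if it is adapted, uniformly bounded, and of the form $M_t=M_0+\int_0^t\Phi$. We use two standard facts \cite{HP84,Par92,Attal}. Products and adjoints of regular processes are regular and obey the quantum It\={o} rule. And for $\psi=u\otimes e(g)$, with $e(g)$ the exponential vector of a bounded function,
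\begin{equation}
\Big\|\int_s^t\Phi\;\psi\Big\|^2\le C_g\int_s^t\sum_{\alpha,\beta}\|\Phi_{\alpha\beta}(r)\psi\|^2\,dr .
\label{eq:fundamental}
\end{equation}
In particular, regular processes are strongly$^*$ continuous.

For $\nu\geq1$, divide $(0,T]$ into $\nu$ equal intervals $(t_k,t_{k+1}]$, and write $[t]=t_k$ when $t$ lies in the $k$th.

\begin{definition}
An adapted differential $\Phi$ is \textbf{accessible} from $\fM$ if there are adapted differentials $\Phi^\nu$ such that
\begin{enumerate}
\item $P_t^\nu\triangleq\int_{[t]}^t\Phi^\nu$ belongs to $\fM$ for each $t$;
\item $P_t^\nu$ and the coefficients of $\Phi^\nu(t)$ are bounded uniformly in $\nu$ and $t$;
\item for almost every $t$, the coefficients of $\Phi^\nu(t)$ converge strongly$^*$ to those of $\Phi(t)$.
\end{enumerate}
We call $P^\nu$ an \textbf{approximant} for $\Phi$.
\end{definition}

\begin{lemma}\label{lem:accessible}
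\begin{enumerate}
\item[(a)] The accessible differentials form a $*$-algebra under the It\={o} product, closed under multiplication by scalar step functions. If $M$ is regular and $\fM$-valued, then $dM$ is accessible, and so are $M\Phi$ and $\Phi M$ for accessible $\Phi$.
\item[(b)] If $\Phi$ is accessible and $C\in\fM'$, then for $\phi,\psi$ as in (\ref{eq:fundamental}),
\[
\Big\langle\int_0^t\Phi^*\,\phi,\ C\psi\Big\rangle=\Big\langle\phi,\ C\int_0^t\Phi\,\psi\Big\rangle .
\]
In particular, if $K_t\,dt$ is accessible and $K$ is strongly continuous, then $K_t\in\fM$ for all $t$.
\item[(c)] If $\Phi$ is accessible with $\Phi+\Phi^*+\Phi^*\Phi=0$, and $V$ is a regular solution of $dV=\Phi V$, $V_0=I$, then $V_t\in\fM$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sums and adjoints are clear. By (\ref{eq:fundamental}) and uniform boundedness, every approximant tends to zero strongly$^*$ at each $t$. Let $P^\nu$ and $Q^\nu$ be approximants for $\Phi$ and $\Psi$. On each interval of the partition,
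\[
d(P^\nu Q^\nu)=\Phi^\nu Q^\nu+P^\nu\Psi^\nu+\Phi^\nu\Psi^\nu ,
\]
and the coefficients converge boundedly and strongly$^*$ to those of $\Phi\Psi$. For the remaining claims use the approximants $M_t-M_{[t]}$, $M_{[t]}P_t^\nu$, $P_t^\nu M_{[t]}$, and $f([t])P_t^\nu$ for a step function $f$.

(b) The operator $\int_0^t\Phi^\nu$ is a finite sum of values of $P^\nu$. So it lies in $\fM$ and satisfies the identity. We pass to the limit using (\ref{eq:fundamental}) and dominated convergence. If $\Phi=K\,dt$, the bounded operator $\int_0^tK_s\,ds$ commutes with $\fM'$ and so lies in $\fM$. Now differentiate in $t$.

(c) Let $P^\nu$ be an approximant for $\Phi$, and set
\[
R=I+P^\nu,\qquad N=I-R^*R,\qquad Q=R\,e^{N/2}.
\]
Each $Q_t$ is a contraction in $\fM$, because $xe^{1-x}\le1$ for $x\geq0$. By the proof of (a) and the hypothesis on $\Phi$, the process $N$ is an approximant for $0$. So is $N^m$, and by the It\={o} rule both $N^m$ and its coefficients are bounded by $C^m$ with $C$ independent of $\nu$. Summing the exponential series, we find that $e^{N/2}-I$ is an approximant for $0$. Hence $Q-I$ is an approximant for $\Phi$. Call its differential $\Psi^\nu$.

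Define contractions in $\fM$ by $V_0^\nu=I$ and $V_t^\nu=Q_tV^\nu_{[t]}$. Then $dV^\nu=\Psi^\nu V^\nu_{[t]}$, and (\ref{eq:fundamental}) gives
\begin{align*}
\|(V_t^\nu-V_t)\psi\|^2\le{}& C\int_0^t\|(V^\nu_{[s]}-V_{[s]})\psi\|^2\,ds\\
&+C\int_0^T\sum_{\alpha,\beta}\big\|\big(\Psi^\nu_{\alpha\beta}(s)V_{[s]}-\Phi_{\alpha\beta}(s)V_s\big)\psi\big\|^2\,ds .
\end{align*}
The last term tends to zero by dominated convergence. Gronwall's inequality, applied to the running supremum of the left side, gives $V_t^\nu\psi\to V_t\psi$. Since the $V_t^\nu$ are contractions they converge strongly, and so $V_t\in\fM$.
\end{proof}

\section{The Joint Algebra of a Finite-Level Plant}\label{sec:structure}

We return to the joint algebra $\fM$ of a model $G$, and define
\begin{align*}
\cO&\triangleq\{A\in\cB:\ j_t(A)\in\fM\text{ for all }t\in[0,T]\},\\
\cE&\triangleq\{E=[\sigma,a,b,c]:\ j_t(E)\text{ is accessible}\}.
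\end{align*}
The set $\cO$ is a unital $*$-algebra. By Lemma \ref{lem:accessible}, $\cE$ is a $*$-algebra and an $\cO$-bimodule, and
\begin{equation}
c\,dt\in\cE\iff c\in\cO .
\label{eq:dt}
\end{equation}
Moreover,
\begin{equation}
dZ_j\in\cE,\qquad G^*dZ_j\,G\in\cE,\qquad G^*AG-A\in\cE\quad(A\in\cO).
\label{eq:generators}
\end{equation}
For the first of these, apply Lemma \ref{lem:accessible}(a) to $M=e^{iZ_j}$, which has $M^*dM=i\,dZ_j-\frac12dt$. For the second use $M=U^*e^{iZ_j}U$, and for the third use $M=j_t(A)$.

Our aim is to show that $\cO$ carries $G$. The local calculus will first give a weaker form, in which the field meets a hidden subsystem twice. We then compare different times to show that the two meetings cannot influence each other.

\subsection{Reduction to a Factor}

\begin{lemma}\label{lem:centre}
All $S_{jk}$ lie in $\cO$, and each central projection $\Pi$ of $\cO$ commutes with the coefficients of $G$.
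\end{lemma}

\begin{proof}
The first claim follows from $(G^*dZ_j\,G)\,dZ_k=S_{jk}\,dt$. For the second, note that $[\Pi,A]\in\cO$ implies $[\Pi,A]=[\Pi,[\Pi,[\Pi,A]]]=0$. Since $\Pi$ commutes with the $S_{jk}$, the differential $G^*\Pi G-\Pi$ has no $d\Lambda$ part. By (\ref{eq:extract}) and (\ref{eq:EH}) the entries of $S^*[\Pi,L]$ lie in $\cO$, hence so do those of $[\Pi,L]$, and they vanish. Then $G^*\Pi G-\Pi=i[H,\Pi]\,dt$, so $[H,\Pi]$ lies in $\cO$ and vanishes too.
\end{proof}

\bigskip

Thus $\Pi=j_t(\Pi)$ is central in $\fM$, and $G$, $\fM$ and $\cO$ all split into direct sums. In the next two subsections we treat one summand. That is, we assume
\[
\fh=\fh_c\otimes\fh_h,\qquad\cO=\mathscr{B}(\fh_c)\otimes I,\qquad\cO'=I\otimes\mathscr{B}(\fh_h),
\]
and we call $\fh_h$ the hidden space. We will often use the fact that derivations of a finite dimensional $C^*$-algebra are inner: for a unital $*$-subalgebra $\cA\subset\cB$,
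\begin{equation}
[Q,\cA]\subset\cA\quad\Longrightarrow\quad Q\in\cA+\cA' .
\label{eq:inner}
\end{equation}
If $Q$ is self-adjoint, both summands may be taken self-adjoint.

We allow ourselves two \emph{normalizations}. One is a real orthogonal change of basis among the channels. The other is to replace $G$ by $RG$, where $R\sim(O,x,0)$ with $O$ a real orthogonal matrix and $x\in\mathbb{R}^n$. This turns $Y$ into $OY+2xt$, and leaves $j_t$, $\fM$, $\cO$, $\cE$ and $\sT$ unchanged. It can be undone at the end, since
\[
R\,(I,-iK,H)=(I,-iOK,\ H-2x\cdot OK)\,R
\]
lets us move such a factor past a Wiseman component and absorb it into $G_c$.

\subsection{The Double Pass}

For $0\le m\le n$, let $\cI_m$ be the complex span of
\[
dt,\qquad d\Lambda_{jk},\ dB_k,\ dB_k^*\quad(j,k\le m),\qquad dZ_k\quad(k>m).
\]

\begin{proposition}[Double Pass]\label{prop:double}
After normalization there is an $m$ such that
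\[
G=\Gout\,G_c\,\Gin,\qquad\Gin\sim(I,-iK,0),\qquad\Gout\sim(I,-iJ,H_h),
\]
where $G_c-I\in\cO\otimes\cI_m$, and $K_k,J_k,H_h$ are self-adjoint elements of $\cO'$. Moreover $K_k=0$ for $k>m$, and
\begin{equation}
dB_k-iK_k\,dt\in\cE\qquad(k\le m).
\label{eq:shifted}
\end{equation}
\end{proposition}

\begin{proof}
As $\cE$ is a bimodule over a full matrix algebra, $\cE=\cO\otimes\cE_0$, where $\cE_0$ consists of the elements of $\cE$ with coefficients in $\cO'$. This is a $*$-algebra containing each $dZ_k$, and by (\ref{eq:dt}) it contains $c\,dt$ only for scalar $c$. By (\ref{eq:extract}), each $[\sigma,a,b,c]\in\cE_0$ has scalar $\sigma$. If $\sigma=0$, then $a$ is scalar as well, and so is $b$ by taking adjoints.

The vectors $b-a^\top$, for $[0,a,b,c]\in\cE_0$, form a subspace of $\mathbb{C}^n$. It is closed under complex conjugation because $\cE_0$ is closed under adjoints. After a real change of basis it is the span $\mathbb{C}^m$ of the first $m$ coordinates. Subtracting multiples of the $dZ_j$, we obtain elements $dB_k+c_k\,dt\in\cE_0$ for $k\le m$. Adding the adjoint and subtracting $dZ_k$ shows that $c_k+c_k^*$ is a scalar. So we may take $c_k=-iK_k$ with $K_k$ self-adjoint. This gives (\ref{eq:shifted}) and defines $\Gin$.

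Let $\cF=\Gin\,\cE_0\,\Gin^*$. Conjugation by $\Gin$ fixes $dZ_k$ and $c\,dt$, does not change $\sigma$, and does not change $a$ or $b$ when $\sigma=0$. So $\cF$ has all the properties just listed for $\cE_0$, and in addition contains $dB_k$ for $k\le m$. We claim that
\begin{equation}
\cF\subset\cI_m .
\label{eq:F}
\end{equation}
Let $E=[\sigma,a,b,c]\in\cF$. If $\sigma=0$, then subtracting multiples of the $dZ_j$ and of the $dB_k$ with $k\le m$ leaves a multiple of $dt$. This must be scalar, so $E\in\cI_m$. For general $E$, this applies to $dZ_j\,E$ and $dZ_j\,E^*$. By (\ref{eq:extract}), $a$ and $b$ are then scalar and $\sigma$ is supported in the leading $m\times m$ block. The matrices $\sigma$ that occur form a $*$-algebra, which has a unit $p$. Choose $E_1=[p,a_1,b_1,c_1]\in\cF$. Then $E_1E=[\sigma,pa,b_1\sigma,b_1a]$ lies in $\cI_m$, and $E-E_1E\in\cF$ has no $d\Lambda$ part. This proves (\ref{eq:F}).

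Now put $G_1=G\,\Gin^*\sim(S,L',H')$. Since $\Gin$ commutes with $\cO$, (\ref{eq:generators}) and (\ref{eq:F}) give
\[
G_1^*dZ_j\,G_1\in\cO\otimes\cI_m,\qquad G_1^*AG_1-A\in\cO\otimes\cI_m\quad(A\in\cO).
\]
We read off the consequences from (\ref{eq:EH}) and (\ref{eq:out}).

The first inclusion says that $L_j'+L_j'^*\in\cO$, and that $S_{jk}$ is self-adjoint for $k>m$. By the second, the $k$th column of $S^*AS-A$ vanishes for $k>m$. So these $S_{jk}$ commute with $\cO$, and are real scalars. Normalizing by a real rotation of the output, we may assume that $S=S_c\oplus I_{n-m}$. For $k>m$, equality of the coefficients of $dB_k^*$ and $dB_k$ now reads $[A,L_k'+L_k'^*]=0$. So $L_k'+L_k'^*$ is a scalar, and we normalize it to zero.

The second inclusion also gives $[A,L_j']\in\cO$ for all $j$. By (\ref{eq:inner}), and since the self-adjoint part of $L_j'$ lies in $\cO$, we can write $L'=L_c-iJ$ with $L_{c,j}\in\cO$ and $J_j=J_j^*\in\cO'$. Then $G_1=(I,-iJ,0)\,(S,L_c,H'')$ for some $H''$. The first factor commutes with $\cO$, so the $dt$ coefficient of $G_1^*AG_1-A$ shows that $[H'',\cO]\subset\cO$. Hence $H''=H_c+H_h$ with $H_c\in\cO$ and $H_h\in\cO'$. We take $G_c\sim(S,L_c,H_c)$.
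\end{proof}

\subsection{Opening the Loop}

The double pass is potentially a feedback loop. The core drives the hidden system through $J$, and the hidden system acts on the core at later times through $K$. We now show that such a loop would make the hidden system visible.

\begin{proposition}[No Hidden Loop]\label{prop:loop}
The model has a cascade form over $\cO$, and for this form
\begin{equation}
\fM=U_T^{u*}\big(\cO\otimes\fF(\sT)\big)U_T^u .
\label{eq:factor}
\end{equation}
\end{proposition}

\begin{proof}
For a step function $f:[0,T]\to\mathbb{C}^m$, we insert the displacement $D_f\sim(I,f,0)$ just before the core:
\[
G^f\triangleq\Gout\,G_c\,D_f\,\Gin .
\]
Let $U^f$ and $j^f$ be its flows. The process $V^f=U^*U^f$ solves
\[
dV^f=j_t(G^*G^f-I)\,V^f .
\]
The differential $G^*G^f-I=\Gin^*D_f\,\Gin-I$ is a combination of the elements (\ref{eq:shifted}), their adjoints and $dt$. So Lemma \ref{lem:accessible}(c) gives
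\begin{equation}
V_t^f\in\fM .
\label{eq:Vf}
\end{equation}
Set $\Delta_t^f(A)=j_t^f(A)-j_t(A)$ and
\[
\cK\triangleq\{A\in\cO':\ \Delta^f_t(A)\in\fM\text{ for all }t\le T\text{ and all }f\}.
\]
This is a linear space closed under adjoints. We establish three properties of it.

\smallskip
\emph{(i) Each $K_k$ lies in $\cK$.} For $E\in\cE$, the differential $j^f_t(E)=V^{f*}_tj_t(E)V_t^f$ is accessible by (\ref{eq:Vf}). Take $E$ as in (\ref{eq:shifted}) and subtract $j_t(E)$. The noise cancels, so $\Delta^f_t(K_k)\,dt$ is accessible, and Lemma \ref{lem:accessible}(b) applies.

\smallskip
\emph{(ii) If $A\in\cK$, then $[J_j,A]=0$ for $j\le m$.} Fix a constant $f\in\mathbb{C}^m$. On $(t_k,t_{k+1}]$ put $P_t^\nu=\Delta_t^{f_k}(A)\in\fM$, where $f_k=f1_{(t_k,T]}$. This process starts from zero at $t_k$, and its differential is
\[
j_t^{f_k}(G^{f*}AG^f-A)-j_t(G^*AG-A).
\]
Both $U_t^{f_k}$ and $U_t$ differ from $U_{[t]}$ by integrals over $([t],t]$. So for fixed $t$, $U_t^{f_k}\to U_t$ strongly as $\nu\to\infty$, and hence strongly$^*$ since all are unitary. Thus $P^\nu$ is an approximant, and $G^{f*}AG^f-G^*AG\in\cE$.

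To compute this differential, start from
\begin{equation}
\Gout^*A\,\Gout=A+\sum_ji[J_j,A]\,dZ_j+\Big(i[H_h,A]-\tfrac12\sum_j[J_j,[J_j,A]]\Big)dt .
\label{eq:wiseman}
\end{equation}
Its coefficients commute with those of $G_cD_f$, so conjugation by $G_cD_f$ acts only on the $dZ_j$, according to (\ref{eq:out}). The dependence on $f$ is a multiple of $dt$, which conjugation by $\Gin$ does not affect. Therefore
\[
G^{f*}AG^f-G^*AG=\sum_{j\le m}i[J_j,A]\,\big((Sf)_j+(Sf)_j^*\big)\,dt .
\]
By (\ref{eq:dt}) the coefficient lies in $\cO$. Its complex linear part in $f$ gives $\sum_{j\le m}[J_j,A]S_{jk}\in\cO$ for $k\le m$. As $S_c$ is unitary with entries in $\cO$, we get $[J_j,A]\in\cO$. But $[J_j,A]$ also lies in $\cO'$, so it is a scalar. Being a commutator it has zero trace, and so it vanishes.

\smallskip
\emph{(iii) Put $Q_k=K_k$ for $k\le m$ and $Q_k=J_k$ for $k>m$. Then $\cK$ is invariant under $[Q_k,\cdot]$ and $[H_h,\cdot]$.} Let $A\in\cK$. By (ii), only the terms with $j>m$ survive in (\ref{eq:wiseman}), and these are fixed by conjugation with $G_cD_f$. As $\Gin$ involves only the first $m$ channels,
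\[
G^{f*}AG^f-A=\sum_ki[Q_k,A]\,dZ_k+A_0\,dt,
\]
where $A_0=i[H_h,A]-\frac12\sum_k[Q_k,[Q_k,A]]$. This does not depend on $f$, so
\[
d\Delta^f_t(A)=\sum_k\Delta_t^f(i[Q_k,A])\,dZ_k+\Delta_t^f(A_0)\,dt .
\]
The left side is accessible. Multiplying by $dZ_k$ gives $[Q_k,A]\in\cK$. The $dZ_k$ terms are then accessible, and subtracting them gives $A_0\in\cK$. The double commutators lie in $\cK$ by what we have just shown, so $[H_h,A]\in\cK$.

\smallskip
Now let $\cA\subset\cO'$ be the unital algebra generated by $\cK$. It contains the $K_k$, and commutes with $J_j$ for $j\le m$. By (iii) and (\ref{eq:inner}) we can split
\[
J=J^u+J^d,\qquad H_h=H^u+H^d ,
\]
with the $u$ parts in $\cA$, the $d$ parts in $\cA'\cap\cO'$, and $J_j^u=0$ for $j\le m$. Then $\Gout=G_d\,(I,-iJ^u,H^u)$, where $G_d\sim(I,-iJ^d,H^d)$. The second factor has coefficients in $\cO'$ and involves only $dt$ and the $dZ_j$ with $j>m$, which are central in $\cI_m$. It therefore commutes with $G_cD_f$, and we obtain
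\[
G^f=G_d\,G_c\,D_f\,G_u,\qquad G_u\sim\big(I,-i(K+J^u),H^u\big).
\]
For $f=0$ this is a cascade form over $\cO$. For general $f$ it gives $U^f=U^dU^cW(f)U^u$, where the Weyl process $W(f)$ is the flow of $D_f$. Hence $V_T^f=U_T^{u*}W_T(f)U_T^u$.

Let $\sT_0$ be the span of the last $n-m$ coordinates. The $W_T(f)$ and $\fZ$ generate $\fF(\sT_0)$, and $U^u$ commutes with both $\cO$ and $\fZ$, which lie in $\fM$. So by (\ref{eq:Vf}), $\fM$ contains $U_T^{u*}(\cO\otimes\fF(\sT_0))U_T^u$. By our normalization, $\sT_0\subset\sT$. On the other hand $\fM$ commutes with $\fZ(\sT)$, so (\ref{eq:upper}) improves to
\begin{equation}
\fM\subset U_T^{u*}\big(\cO\otimes\fF(\sT)\big)U_T^u .
\label{eq:upper2}
\end{equation}
Since $\fF(\sT)\subset\fF(\sT_0)$, equality holds throughout.
\end{proof}

\bigskip

\textbf{Remark:} the trace argument in (ii) has no counterpart for oscillators, where a commutator can be a non-zero scalar.

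\subsection{The Structure Theorem}

It remains to assemble the summands, and to describe $\cO$ without reference to the flow.

\begin{theorem}\label{thm:main}
Let $G$ be an $SLH$ model with constant coefficients, a finite dimensional initial space and $n$ channels. Among the algebras that carry $G$ there is one, $\cC$, contained in all the others. Write $\cC=\bigoplus_\alpha\cC_\alpha$ as a sum of factors, and let $\sT_\alpha$ be the space of transparent vectors of the corresponding summand of $G$. Then, for every $T>0$ and every cascade form of $G$ over $\cC$,
\begin{equation}
\fZ\vee\fY=U_T^{u*}\Big(\bigoplus_\alpha\cC_\alpha\otimes\fF(\sT_\alpha)\Big)U_T^u .
\label{eq:main}
\end{equation}
Moreover $\cC=\cO=\fM\cap\cB$. In particular $\fM$ is of type I, and
\[
\fM'\cong\bigoplus_\alpha M_{h_\alpha}(\mathbb{C})\otimes\fZ(\sT_\alpha),
\]
where $h_\alpha$ is the multiplicity of $\cC_\alpha$ in $\fh$.
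\end{theorem}

\begin{proof}
By Lemma \ref{lem:centre} and Proposition \ref{prop:loop}, $\cO$ carries $G$. Taking $t=0$ in its definition gives $\cO\subset\fM\cap\cB$.

Suppose that $\cC_1$ carries $G$, with upstream flow $U^u$, and let $A\in\fM\cap\cB$. By (\ref{eq:upper}), $U_T^uAU_T^{u*}$ lies in $\cC_1\otimes\mathscr{B}(\Gamma)$. It also lies in $\cB\otimes\fZ$, and hence in $\cC_1\otimes\fZ$. That algebra commutes with $U_T^u\in\cC_1'\otimes\fZ$. So $U_T^uAU_T^{u*}=A$, and $A\in\cC_1$. Thus $\cO=\fM\cap\cB$ is the smallest algebra carrying $G$. In particular it does not depend on $T$.

Proposition \ref{prop:loop} gives (\ref{eq:main}) for one cascade form over $\cC$. Take any other, with upstream flow $\hat U$, and restrict to one summand. The inclusion (\ref{eq:upper2}) holds for this form too, so
\[
\hat U_T^*\big(\cC'\otimes\fZ(\sT)\big)\hat U_T\subset\fM'\cong M_h(\mathbb{C})\otimes\fZ(\sT).
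\]
The left side contains the centre of $\fM'$ and a unital system of $h\times h$ matrix units. These generate $\fM'$, so the inclusion is an equality. Taking commutants gives (\ref{eq:main}).
\end{proof}

\bigskip

We call $\cC$ the \emph{core algebra}, and we call $G$ \emph{minimal} if $\cC=\cB$.

As an illustration, take a cascade on $\fh_d\otimes\fh_c\otimes\fh_u$ whose middle component is minimal and has no non-zero transparent vector. Applying the theorem to the middle component shows that $\fM'$ is generated by $\mathscr{B}(\fh_d)$ and $j_T(\mathscr{B}(\fh_u))$. The only quantities compatible with both pictures are then the \emph{initial} observables of the downstream system and the \emph{final} observables of the upstream one.

\section{Applications}\label{sec:applications}

\subsection{Compatibility \& Irreducibility}

For $n=1$ and $S=I$, write $X=L+L^*$. Let $\cC_0$ be the smallest unital $*$-algebra that contains $X$ and is invariant under $A\mapsto[A,L]$. Since
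\begin{equation}
G^*dZ\,G-dZ=X\,dt,\qquad dZ\,(G^*AG-A)=[A,L]\,dt,
\label{eq:C0}
\end{equation}
we have $\cC_0\subset\cC$.

\begin{corollary}\label{cor:extremes}
Let $G$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] $Z$ and $Y$ commute if and only if $G$ is a direct sum of models in which all $S_{jk}$ and all $L_j+L_j^*$ are real scalars.
\item[(b)] $\fM=\mathscr{B}(\fh\otimes\Gamma)$ if and only if $G$ is minimal and has no non-zero transparent vector.
\item[(c)] Let $G$ be irreducible, with $n=1$, $S=I$ and $\dim\fh\geq2$. Then $\fM=\mathscr{B}(\fh\otimes\Gamma)$ if the multiplicities of the eigenvalues of $X$ have no common factor, or if $L\in\cC_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\fM$ is commutative then every $\sT_\alpha$ equals $\mathbb{R}^n$, which is the condition in (a). Conversely, on each such summand $Y(t)=SZ(t)+\mathrm{const}\cdot t$. Part (b) is read off from (\ref{eq:main}).

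In (c), either hypothesis forces $X$ to be non-scalar, so $\sT=0$. By Lemma \ref{lem:centre} and irreducibility, $\cC$ is a factor. It contains $X$, so its multiplicity divides that of every eigenvalue of $X$. This settles the first case. In the second case, write $G_u\sim(I,-iK^u,H^u)$ and $G_d\sim(I,-iK^d,H^d)$. Since $L\in\cC$, the sum $K^u+K^d$ lies in $\cC\cap\cC'$ and is a scalar. Then $K^u$ and $K^d$ commute with the coefficients of all three factors, so they are scalars by irreducibility. The same now applies to $H^u$ and $H^d$. Hence all coefficients of $G$ lie in $\cC$, and $\cC=\cB$.
\end{proof}

\bigskip

The first case of (c) covers the two-level atom $L=\sqrt\gamma\,\sigma_-$. It also covers every truncation of the cavity to finitely many levels (at least two), because the truncated $a+a^*$ has simple spectrum. This is so even at $\omega=0$, where the cavity itself has commuting $Z$ and $Y$. The second case covers every irreducible finite spin network that radiates through a single spin-$\frac12$, since $\sigma_x$ and $[\sigma_x,\sigma_-]$ generate the algebra of that spin.

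\subsection{Quantum Realization}

\begin{corollary}[Past \& Future]\label{cor:state}
For $G$ as in Theorem \ref{thm:main} and $0<t<T$,
\[
\fM_{[0,t]}\cap\fM_{[t,T]}=j_t(\cC).
\]
\end{corollary}

\begin{proof}
By the cocycle property of $U$, the algebra $U_t\fM_{[t,T]}U_t^*$ is the time shift of $\fM_{[0,T-t]}$. So it acts trivially on the field before $t$, and by the theorem it meets $\cB$ in $\cC$. The algebra $U_t\fM_{[0,t]}U_t^*$ acts trivially on the field after $t$. It contains $\cC$, by the identity $\cC=\cO$ with horizon $t$. The intersection of the two therefore lies in $\cB$, and equals $\cC$.
\end{proof}

\begin{corollary}[Complete Invariant]\label{cor:invariant}
Let $G$ and $\hat G$ be minimal finite-level models with $n$ channels, and let $T>0$. There is a unitary $\mathcal{U}:\fh\otimes\Gamma\to\hat\fh\otimes\Gamma$ taking $Z(t)$ to $Z(t)$ and $Y(t)$ to $\hat Y(t)$ for all $t\le T$ if and only if
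\[
u^*\hat G\,u=(I,-ib,e)\;G\;(I,-ia,0)
\]
for some unitary $u:\fh\to\hat\fh$, some $a,b\in\mathbb{R}^n$ and some $e\in\mathbb{R}$.
\end{corollary}

\begin{proof}
If the identity holds, take $\mathcal{U}=u\otimes e^{ia\cdot Z(T)}$.

Conversely, given $\mathcal{U}$, consider the model $G\oplus\hat G$. Its joint algebra consists of the operators $M\oplus\mathcal{U}M\mathcal{U}^*$ with $M\in\cB\otimes\fF(\sT)$. Its centre is $I\otimes\fZ(\sT)$, and its commutant is isomorphic to $M_2(\mathbb{C})\otimes\fZ(\sT)$. By Theorem \ref{thm:main}, the core algebra of $G\oplus\hat G$ is a factor with a two-dimensional hidden space.

Take the double pass form of Proposition \ref{prop:double}. The projection $\Pi$ onto $\fh$ commutes with the flow and with the joint algebra, and hence with $\cO$. By (\ref{eq:shifted}) and Lemma \ref{lem:accessible}(b), it commutes with each $K_k$. So it commutes with $\Gin$ and $G_c$, and therefore with $\Gout$. On the ranges of $\Pi$ and $I-\Pi$ the hidden space is one-dimensional. Thus $G$ and $\hat G$ are each unitarily equivalent to the same $G_c$ placed between Wiseman components with scalar coefficients. Such components form a group, and the result follows.
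\end{proof}

\subsection{Feedback to the Plant}

The P and I actions of \cite{G_PID} enter through the Hamiltonian. For a large class of plants, no feedback of this kind reduces the joint algebra.

\begin{corollary}\label{cor:feedback}
Let $n=1$, $S=I$ and $2\le\dim\fh<\infty$, and suppose that $\cC_0=\cB$. Let $H_t$ be any uniformly bounded, measurable, self-adjoint $\cB$-valued function of $\{Z(s):s\le t\}$. Then $Z$ and the output of the controlled flow $(I,L,H_t)$ generate $\mathscr{B}(\fh\otimes\Gamma)$.
\end{corollary}

\begin{proof}
Let $U$ be the flow of $(I,L,0)$. Its joint algebra is everything, by Corollary \ref{cor:extremes}(b). The controlled flow is $\hat U=UV$, where $V$ is the unitary Dyson series solving $\dot V=-iU^*H_tU\,V$. So $\hat U$ is regular and unitary. Denote its Heisenberg flow, output and joint algebra by $\hat\jmath$, $\hat Y$ and $\hat\fM$.

As $H_t$ commutes with $Z$, the identities (\ref{eq:C0}) hold for the controlled flow. So $\hat\jmath_t(\cB)\subset\hat\fM$ by Lemma \ref{lem:accessible}. The operator $\hat U_t^*H_t\hat U_t$ is generated by $\hat\jmath_t(\cB)$ and $\hat Y$, and hence lies in $\hat\fM$. Since $\dot V=-iV\,\hat U^*H_t\hat U$, the Dyson series gives $V_t\in\hat\fM$. Finally $Y(t)=V_t\hat Y(t)V_t^*$, so $\hat\fM\supset\fZ\vee\fY$.
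\end{proof}

\bigskip

\textbf{Remark:} feedback of the photo-current, which changes $L$, behaves differently. The atom $(I,\sqrt\gamma\,\sigma_-,0)$ satisfies the hypothesis of Corollary \ref{cor:feedback}. Following it by $(I,-iF,0)$ with $F=-\frac12\sqrt\gamma\,\sigma_y$ gives $(I,\frac12\sqrt\gamma\,\sigma_x,0)$, for which $Z$ and $Y$ commute. This is Wiseman's elimination of back-action by feedback \cite{Wiseman95}.

\subsection{Inefficient Detection}

For the detuned cavity, any loss at the detector changed the joint algebra from type I to type III$_1$. The finite-level situation is quite different: the detector noise can be separated out exactly.

\begin{proposition}\label{prop:eta}
Let $G\sim(I,L,H)$ be an irreducible finite-level model with one channel, and let $0<\eta<1$. With $Y^\eta$ as in (\ref{eq:eta}),
\[
\fM^\eta=\fM\otimes\tilde\fZ ,
\]
where $\tilde\fZ$ is generated by $\tilde Z$. In particular $\fM^\eta$ is of type I.
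\end{proposition}

\begin{proof}
We apply Section \ref{sec:accessible} to $\fM^\eta$, on the Fock space of both fields, and define $\cO$ relative to $\fM^\eta$. The differentials $dZ$ and
\[
dY^\eta=\sqrt\eta\,\big(dZ+j_t(X)\,dt\big)+\sqrt{1-\eta}\,d\tilde Z
\]
are accessible. It suffices to show that $X\in\cO$. For then $dY$ and $d\tilde Z$ are accessible, and Lemma \ref{lem:accessible}(c) puts $e^{i\lambda Y}$ and $e^{i\lambda\tilde Z}$ in $\fM^\eta$ for all real $\lambda$. The opposite inclusion is clear.

Write $L=\frac12X-iF$ with $F$ self-adjoint. By the second identity in (\ref{eq:C0}), $\cO$ is invariant under commutation with $L$, and hence with $L^*$. The proof of Lemma \ref{lem:centre} still applies, so $\cO$ is a factor. By (\ref{eq:inner}) we have self-adjoint decompositions $X=X_c+X_h$ and $F=F_c+F_h$, with the $c$ parts in $\cO$ and the $h$ parts in $\cO'$. We must show that $X_h$ is a scalar.

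For a real step function $f$, let $W_t=\exp(-i\int_0^tf\,dZ)\in\fM^\eta$. Then $UW$ is the flow of $G^f=G\,(I,-if,0)$, and
\[
G^{f*}AG^f-G^*AG=if\,[A,X]\,dt .
\]
Put $\Delta_t^f(A)=W_t^*j_t(A)W_t-j_t(A)$. Let $\cK$ be the space of all $A\in\cB$ for which this lies in $\fM^\eta$ for all $t$ and $f$. It contains $\cO$, and it contains $X$ because $W^*dY^\eta\,W-dY^\eta=\sqrt\eta\,\Delta_t^f(X)\,dt$. Hence $X_h\in\cK$.

Let $A\in\cK$. Multiplying $d\Delta^f_t(A)$ by $dZ$ on either side shows that $[A,L]$ and $[A,L^*]$ lie in $\cK$. The approximant used in step (ii) of Proposition \ref{prop:loop} shows that $[A,X]\in\cO$.

Apply this with $A=[F,X_h]=[F_h,X_h]\in\cK$. Then $[[F_h,X_h],X_h]$ lies in $\cO\cap\cO'$ and has zero trace, so it vanishes. Commutation with $X_h$ is a diagonalizable map, so $[F_h,X_h]=0$. Thus $X_h$ commutes with $L$ and $L^*$.

It follows that $d\Delta_t^f(X_h)=\Delta_t^f(i[H,X_h])\,dt$, so $[H,X_h]\in\cK$. Therefore $[[H,X_h],X]=[[H,X],X_h]$ lies in $\cO$. A commutator with an element of $\cO'$ is orthogonal to $\cO$ for the trace, so
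\begin{equation}
[[H,X],X_h]=0 .
\label{eq:HX}
\end{equation}
Next, $X_c$ commutes with $X$. With $A_1=i[F_c,X_c]\in\cO$ this gives
\[
G^*X_cG-X_c=A_1\,dZ+\big(i[H,X_c]+\tfrac12L^*A_1+\tfrac12A_1L\big)\,dt .
\]
So the coefficient of $dt$ lies in $\cO$. As $X_h$ commutes with $\cO$, $L$ and $L^*$, it commutes with $[H,X_c]$. Subtracting from (\ref{eq:HX}) gives $[[H,X_h],X_h]=0$, and hence $[H,X_h]=0$. By irreducibility $X_h$ is a scalar.
\end{proof}

\section{Conclusion}

For a finite-level plant with constant coefficients and all channels monitored, the relative position of the input and output pictures is governed by a finite dimensional algebra, the core. Apart from conserved sectors, transparent quadratures, and Wiseman components at the two ends of a cascade, the two commutative processes generate everything. For a minimal plant, their failure to commute encodes the plant itself: its observables at time $t$ are what the past and future of $(Z,Y)$ have in common, and its $SLH$-coefficients are fixed up to the constants of Corollary \ref{cor:invariant}.

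Two cases lie outside these results. We have treated unmonitored channels only in the form of detector inefficiency, and among infinite dimensional plants we have treated only the linear cavity. Propositions \ref{prop:cavity} and \ref{prop:eta} show that the type of the joint algebra can change in that setting. It would be interesting to know which of the two behaviours a cavity with a Kerr nonlinearity follows.

\begin{thebibliography}{99}

\bibitem{Araki} H. Araki, A lattice of von Neumann algebras associated with the quantum theory of a free Bose field, J. Math. Phys. 4 (1963), 1343--1362.

\bibitem{ArakiWoods} H. Araki and E. J. Woods, A classification of factors, Publ. Res. Inst. Math. Sci. 4 (1968), 51--130.

\bibitem{Attal} S. Attal, An algebra of non-commutative bounded semimartingales: square and angle quantum brackets, J. Funct. Anal. 124 (1994), 292--332.

\bibitem{AttalBardet} S. Attal and I. Bardet, Classical and quantum part of the environment for quantum Langevin equations, arXiv:1610.02954.

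\bibitem{BvH} L. Bouten and R. van Handel, On the separation principle of quantum control, in Quantum Stochastics and Information, World Scientific, 2008; arXiv:math-ph/0511021.

\bibitem{ESW} T. Eggeling, D. Schlingemann and R. F. Werner, Semicausal operations are semilocalizable, Europhys. Lett. 57 (2002), 782--788.

\bibitem{EGJ} D. G. Evans, J. E. Gough and M. R. James, Non-abelian Weyl commutation relations and the series product of quantum stochastic evolutions, Phil. Trans. R. Soc. A 370 (2012), 5437--5451.

\bibitem{FG} F. Figliolini and D. Guido, On the type of second quantization factors, J. Operator Theory 31 (1994), 229--252.

\bibitem{G_PID} J. E. Gough, A quantum Kalman filter-based PID controller, arXiv:1701.06578.

\bibitem{G_JMP} J. E. Gough, Non-Markovian quantum feedback networks II: controlled flows, J. Math. Phys. 58 (2017), 063517; arXiv:1701.06355.

\bibitem{GouJam09} J. Gough and M. R. James, The series product and its application to quantum feedforward and feedback networks, IEEE Trans. Automat. Control 54 (2009), 2530--2544.

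\bibitem{GutaKiukas} M. Gu\c{t}\u{a} and J. Kiukas, Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics, J. Math. Phys. 58 (2017), 052201.

\bibitem{Holevo} A. S. Holevo, Exponential formulae in quantum stochastic calculus, Proc. Roy. Soc. Edinburgh Sect. A 126 (1996), 375--389.

\bibitem{HP84} R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, Commun. Math. Phys. 93 (1984), 301--323.

\bibitem{Moonen} M. Moonen, B. De Moor, L. Vandenberghe and J. Vandewalle, On- and off-line identification of linear state-space models, Internat. J. Control 49 (1989), 219--232.

\bibitem{Par92} K. R. Parthasarathy, An Introduction to Quantum Stochastic Calculus, Birkh\"auser, 1992.

\bibitem{Wiseman94} H. M. Wiseman, Quantum theory of continuous feedback, Phys. Rev. A 49 (1994), 2133--2150.

\bibitem{Wiseman95} H. M. Wiseman, Using feedback to eliminate back-action in quantum measurements, Phys. Rev. A 51 (1995), 2459--2468.

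\bibitem{Yamamoto} N. Yamamoto, Coherent versus measurement feedback: linear systems theory for quantum information, Phys. Rev. X 4 (2014), 041029.

\bibitem{ZGPG} G. Zhang, S. Grivopoulos, I. R. Petersen and J. E. Gough, The Kalman decomposition for linear quantum systems, IEEE Trans. Automat. Control 63 (2018), 331--346; arXiv:1606.05719.

\end{thebibliography}

\end{document}
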